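\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{titlesec}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\par\medskip}

\title{Linear Regression Identified by\\ Regressor-Only Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent effects that move a panel regressor but do not enter the outcome have
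been proposed as a source of identifying variation. We determine what they
deliver on their own when the heterogeneity in the outcome is an unknown
function of smoothness $p$. Let the unit and time effects have dimension $d$ in
the outcome and $D$ in the regressor. The slope can be estimated uniformly
consistently if and only if $D>2d$. In a square panel with $p\ge\max\{1,d/2\}$
the minimax rate is then $T^{-\theta/2}$, where
$\theta=p(D-2d)/\{p(D-2d)+2d\}$, against the parametric rate $T^{-1}$. We also
obtain the exact rate for unequal dimensions and every polynomial panel shape.
It is attained by least squares over smooth surfaces and by a confidence set
with finite-sample coverage. Independent Gaussian errors of known variance
improve it by at most a power of $\log T$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the scalar slope $\beta_0$ in the panel regression
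\begin{equation}\label{eq:y}
 y_{it}=x_{it}\beta_0+g(\alpha_i,\gamma_t)+\varepsilon_{it},
 \qquad i\le N,\quad t\le T,
\end{equation}
with an unknown smooth function $g$ and unobserved effects
$\alpha_i\in[0,1]^{d_\alpha}$ and $\gamma_t\in[0,1]^{d_\gamma}$. Chen and
Freeman (2026) build their analysis on a split of the regressor into a common
block, an $x$-only block and an idiosyncratic term,
\begin{equation}\label{eq:twoblock}
 x_{it}=g_x(\alpha_i,\gamma_t)+\wt g_x(\wt\alpha_i,\wt\gamma_t)+\eta_{it}.
\end{equation}
Their estimators are designed to keep the $x$-only block. In their variance
formulae it is a perfect substitute for $\eta_{it}$, and in their simulations
it carries almost all the identifying variation. We ask whether the $x$-only
block can identify $\beta_0$ by itself when $g$ is nonparametric, and how
accurately. We therefore remove $\eta_{it}$ and write
\begin{equation}\label{eq:x}
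 x_{it}=h(a_i,b_t),\qquad a_i\in[0,1]^{D_\alpha},\quad b_t\in[0,1]^{D_\gamma},
\end{equation}
with $h$, $a_i$ and $b_t$ unknown. The two-block model is the case
$a_i=(\alpha_i,\wt\alpha_i)$, $b_t=(\gamma_t,\wt\gamma_t)$. Regressors built
from a few unit exposures and aggregate shocks also have this form.

Three examples locate the difficulty.

\begin{example}[Fixed rank]\label{ex:rank}
Suppose $g$ is known to have rank at most $R_0$. Two candidates for the
heterogeneity then differ by a matrix of rank at most $2R_0$, so a regressor
with $2R_0+1$ strong singular values identifies $\beta_0$. This is the
non-collinearity condition of Moon and Weidner (2015). Smoothness, however,
places no bound on the rank.
\end{example}

\begin{example}[Growing rank]\label{ex:grow}
A smooth $g$ can be approximated by $R\to\infty$ factors. The theory for this
approach requires a fixed share of the regressor's variation to survive the
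removal of $2R$ principal components. Under \eqref{eq:x} with Lipschitz $h$
the surviving mean square is $O(R^{-2/D_\alpha})$, so the condition fails.
\end{example}

\begin{example}[Exchanging the blocks]\label{ex:swap}
Take \eqref{eq:twoblock} with $\eta_{it}=0$, and let $\wt\alpha_i$ and
$\wt\gamma_t$ have no more coordinates than $\alpha_i$ and $\gamma_t$. Slope
$0$ with heterogeneity $\delta g_x(\alpha_i,\gamma_t)$ and slope $\delta$ with
heterogeneity $-\delta\wt g_x(\wt\alpha_i,\wt\gamma_t)$ both satisfy
\eqref{eq:y} and produce the same data. The $x$-only block does not identify
the slope, however large its variance.
\end{example}

Dimension can take the place of rank. At the true slope the rows of the
residual matrix lie near a smooth surface of dimension $d_\alpha$. Our
estimator uses this in three steps.
\begin{enumerate}[1.]
\item Compute a fixed number of principal components of the regressor on half
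of the units.
\item Project the outcome and the regressor of each remaining unit on them.
\item Choose the slope whose projected residuals are closest to some smooth
$d_\alpha$-dimensional surface.
\end{enumerate}
Transposing the panel gives a time-side version.

Our main result is the minimax rate. Let $g$ have H\"older smoothness $p\ge1$,
and put
\begin{equation}\label{eq:theta}
 \theta_\alpha:=\frac{p(D_\alpha-2d_\alpha)_+}{p(D_\alpha-2d_\alpha)_++2d_\alpha},
 \qquad
 \theta_\gamma:=\frac{p(D_\gamma-2d_\gamma)_+}{p(D_\gamma-2d_\gamma)_++2d_\gamma}.
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, under weakly dependent
errors, the rate is
\begin{equation}\label{eq:rate}
 r_{NT}:=\min\big\{\tau_\alpha^{\theta_\alpha},\,\tau_\gamma^{\theta_\gamma}\big\},
 \quad
 \tau_\alpha:=T^{-1/2}+N^{-p/d_\alpha},
 \quad
 \tau_\gamma:=N^{-1/2}+T^{-p/d_\gamma}.
\end{equation}
It tends to zero exactly when $D_\alpha>2d_\alpha$ or $D_\gamma>2d_\gamma$. In
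the two-block model, the $x$-only effects must outnumber the common effects on
at least one side. The rate is always slower than $\max\{N,T\}^{-1/2}$. With
one common and three $x$-only effects on each side, as in the simulations of
Chen and Freeman (2026), a square panel and $p=2$ give $T^{-1/3}$, where the
parametric rate is $T^{-1}$.

The exponent comes from folding. Drop the side subscripts. A $d$-dimensional
surface of amplitude $\delta$ can be folded into $\delta^{-d/p}$ sheets without
leaving a H\"older ball. The difference of two such surfaces consists of
$\delta^{-2d/p}$ pieces of dimension $2d$. A slope error $\delta$ spreads the
residuals over a $D$-dimensional set of side $\delta$. The pieces fill this set
to resolution $\tau$ when $(\delta/\tau)^{D-2d}=\delta^{-2d/p}$, that is, when
$\delta=\tau^\theta$.

\subsection*{Related literature}

With finitely many factors, Bai (2009) and Moon and Weidner (2015) analyse
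least squares, and Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow
the factors to be weak. For smooth $g$, the least-squares theory of Freeman and
Weidner (2023) and Juodis and Weidner (2026) uses the condition of
Example~\ref{ex:grow}. The grouped estimator of Beyhum and Mugnier (2025)
removes both blocks of \eqref{eq:twoblock}. Freeman and Kristensen (2026a)
observe that keeping the $x$-only block lowers the variance, and they prove
$\sqrt{NT}$-normality using the proxies of Freeman and Kristensen (2026b).
Their first step also relies on the condition of Example~\ref{ex:grow}. The
smooth-function theory of Chen and Freeman (2026, Appendix~C) takes the rate of
a preliminary slope estimator as given. We know of no earlier identification
threshold or minimax rate for \eqref{eq:y} with the regressor \eqref{eq:x}.

Step 3 fits a principal surface in the spirit of Hastie and Stuetzle (1989).
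Space-filling constructions and counts of points near smooth curves appear in
Arias-Castro, Donoho, Huo and Tovey (2005) and in Kim, Rinaldo and Wasserman
(2019). Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) show that
noisy points reveal a manifold very slowly. Our upper bound adapts the
rescaling argument of Yomdin (1987). The lower bound combines a two-surface
construction with three known devices: moment matching for Gaussian mixtures
(see Wu and Yang, 2020), the B-splines of Schoenberg (1946), and the assignment
rule behind the cuckoo hashing of Pagh and Rodler (2004).

Section~\ref{sec:est} defines the estimator, Section~\ref{sec:upper} gives its
rate and Section~\ref{sec:lower} shows that the rate is optimal. All proofs are
in the appendices.

\section{The surface estimator}\label{sec:est}

\subsection{Notation and asymptotic regime}

The $N\times T$ matrices $Y$, $X$, $G$ and $E$ hold $y_{it}$, $x_{it}$,
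$g(\alpha_i,\gamma_t)$ and $\varepsilon_{it}$. We write $Y_i,X_i,E_i\in\R^T$ for
rows, $|\cdot|$ for the Euclidean norm, $\norm{v}_T=|v|/\sqrt T$, and $\im f$
for the image of a map $f$. Let $\underline p=\lceil p\rceil-1$. The H\"older
norm $\norm f_p$ is the maximum of the sup norms of the partial derivatives of
order at most $\underline p$ and the $(p-\underline p)$-H\"older constants of
those of order $\underline p$. For a vector-valued map we take the maximum over
coordinates.

Limits are taken with $N\asymp T^\kappa$ for a fixed $\kappa\in(0,\infty)$. The
four dimensions are fixed positive integers. The constants $c,C>0$ change from
line to line. They depend only on fixed parameters, and not on $N$, $T$ or the
data generating process.

\subsection{The construction}

Split the units into balanced halves $\mathcal N_1,\mathcal N_2$, and let
$n=|\mathcal N_2|$. For a fixed $R$, let $\wh V$ hold the leading $R$ right
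singular vectors of the rows of $X$ in $\mathcal N_1$, scaled so that
$\wh V'\wh V/T=I_R$. For $i\in\mathcal N_2$ define the projections
\[
 \lambda_i:=\wh V'X_i/T,\qquad z_i:=\wh V'Y_i/T .
\]
Let $\mathcal M$ be the set of maps $m:[0,1]^{d_\alpha}\to\R^R$ with
$\norm m_p\le L$. The unit-side estimator $\wh\beta_\alpha$ minimises
\begin{equation}\label{eq:Q}
 Q_\alpha(\beta):=\inf_{m\in\mathcal M}
 \Big\{\frac1n\sum_{i\in\mathcal N_2}\dist^2(z_i-\beta\lambda_i,\im m)\Big\}^{1/2}.
\end{equation}
The transposed panel gives $Q_\gamma$ and $\wh\beta_\gamma$. Given a bound
$\sigma^2$ on the error covariance, the confidence set of level $1-\nu$ is
\begin{equation}\label{eq:CS}
 \mathrm{CS}:=\Big\{\beta:\ Q_\alpha(\beta)^2\le\frac{2R\sigma^2}{\nu T},\quad
 Q_\gamma(\beta)^2\le\frac{2R\sigma^2}{\nu N}\Big\}.
\end{equation}

\section{Identification and inference}\label{sec:upper}

\subsection{Conditions}

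Let $\mathcal C$ be the sigma algebra generated by $X$, $g$ and all the latent
effects.

\begin{assumption}[Heterogeneity and errors]\label{ass:y}
(i) $\norm g_p\le L$ for some $p\ge1$ and $L>0$. The function $g$ and the
effects $\alpha_i,\gamma_t$ may be random and may depend on $X$ in any way.
(ii) $\E[E\mid\mathcal C]=0$ and
$\norm{\operatorname{Cov}\{\operatorname{vec}(E)\mid\mathcal C\}}_{\rm op}\le\sigma^2$
for some $\sigma>0$.
\end{assumption}

Part (i) is a fixed-effects formulation, with no condition on factor strength
or on injectivity. Part (ii) allows heteroskedasticity and weak dependence in
both directions.

\begin{assumption}[Latent dimension of the regressor]\label{ass:x}
The sequences $(a_i)$ and $(b_t)$ in \eqref{eq:x} are i.i.d.\ and independent
of each other. The partial derivatives of $h$ up to order two are continuous
and bounded by $K$. There is a point $a_*$ such that $a_i$ has density at least
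$1/K$ on the ball of radius $1/K$ about $a_*$, and
\[
 \E\big[\nabla_ah(a_*,b_t)\nabla_ah(a_*,b_t)'\big]\succeq K^{-1}I_{D_\alpha}.
\]
The symmetric condition holds on the time side.
\end{assumption}

The assumption says that all $D_\alpha$ coordinates affect the regressor near
one point. For $h(a,b)=a'b$ the display reads $\E[b_tb_t']\succeq K^{-1}I$.
Write $\mathcal P$ for the class of processes satisfying both assumptions, and
$\mathcal P_{\rm G}$ for the subclass whose errors are i.i.d.\ $N(0,\sigma^2)$
and independent of $\mathcal C$.

\subsection{The smooth floor}

The post-purge floor of Chen and Freeman (2026) measures the regressor
variation left by one estimated purge. The relevant quantity here is the
variation left by the worst pair of smooth surfaces,
\[
 \Phi(\delta):=\inf_{m,\bar m\in\mathcal M}
 \Big\{\frac1n\sum_{i\in\mathcal N_2}
 \dist^2(\delta\lambda_i,\,\im m-\im\bar m)\Big\}^{1/2},
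\]
where $\im m-\im\bar m$ is the set of all differences. It depends on $X$ alone.
Subtracting the fits at two slopes and using the triangle inequality gives
\begin{equation}\label{eq:basic}
 \Phi(\beta-\bar\beta)\le Q_\alpha(\beta)+Q_\alpha(\bar\beta).
\end{equation}

\begin{proposition}[Smooth floor]\label{prop:floor}
Let Assumption~\ref{ass:x} hold with $D_\alpha>2d_\alpha$. There is
$R_*=R_*(K,D_\alpha,D_\gamma)$ such that for each fixed $R\ge R_*$ there are
$c,C>0$ with the following property. For any deterministic sequence $\tau\to0$
with $\tau\ge CN^{-p/d_\alpha}$,
\[
 \inf_{|\delta|\ge C\tau^{\theta_\alpha}}\Phi(\delta)\ge c\,\tau
\]
with probability approaching one, uniformly over $\mathcal P$.
\end{proposition}

\subsection{Rates and confidence sets}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $R\ge R_*$ and $\nu\in(0,1)$. The following hold uniformly over
$\mathcal P$.
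\begin{enumerate}[(i)]
\item $\Pr(\beta_0\in\mathrm{CS})\ge1-\nu$ in finite samples. This part needs
only Assumption~\ref{ass:y}.
\item If $\theta_\alpha>0$ then
$\wh\beta_\alpha-\beta_0=O_p(\tau_\alpha^{\theta_\alpha})$, and if
$\theta_\gamma>0$ then $\wh\beta_\gamma-\beta_0=O_p(\tau_\gamma^{\theta_\gamma})$.
\item If either exponent is positive, $\mathrm{CS}$ has diameter at most
$Cr_{NT}$ with probability approaching one.
\end{enumerate}
\end{theorem}

\begin{remark}[Unknown smoothness]
Take finitely many pairs $(p,L)$ whose H\"older balls are nested. The sets
\eqref{eq:CS} are then nested too. Report any point of the smallest non-empty
one. Whenever the set for a given ball covers $\beta_0$, it also contains the
reported point. By parts (i) and (iii), that point attains the rate of any ball
containing $g$ with probability at least $1-\nu-o(1)$.
\end{remark}

\section{Efficiency}\label{sec:lower}

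\subsection{The minimax rate}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K$ exceed a constant depending only on $(D_\alpha,D_\gamma)$. There is
$c>0$ such that, for all large $N,T$ and every estimator $\wh\beta$,
\begin{align*}
 \text{(i)}\quad&\sup_{P\in\mathcal P}
 P\big(|\wh\beta-\beta_0|\ge c\,r_{NT}\big)\ge0.45,\\
 \text{(ii)}\quad&\sup_{P\in\mathcal P_{\rm G}}
 P\big(|\wh\beta-\beta_0|\ge c\,r_{NT}/(\log T)^3\big)\ge0.45 .
\end{align*}
If $\theta_\alpha=\theta_\gamma=0$, two members of $\mathcal P_{\rm G}$ with
slopes a fixed distance apart give the data the same law.
\end{theorem}

The proof exhibits two processes at total variation distance at most $0.1$.
Any confidence set of level $1-\nu$ on $\mathcal P$ contains both of their
slopes with probability at least $0.9-2\nu$. At conventional levels the
diameter in Theorem~\ref{thm:upper}(iii) is therefore also of optimal order.

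\begin{remark}[The least favourable processes]
Suppose $d_\alpha/(2p)<\kappa<2p/d_\gamma$, so that
$\tau_\alpha\asymp T^{-1/2}$ and $\tau_\gamma\asymp N^{-1/2}$. Both processes
then have a non-random $g$ and i.i.d.\ pairs $(a_i,\alpha_i)$ and
$(b_t,\gamma_t)$. Only the terms $N^{-p/d_\alpha}$ and $T^{-p/d_\gamma}$ use a
function $g$ that depends on the realised regressor. In every case $G$ has rank
at most $D_\alpha+D_\gamma$, so the slow rate is not a truncation error from an
infinite spectrum.
\end{remark}

\begin{remark}[Preliminary estimators]
The fixed-proxy theory of Chen and Freeman (2026, Assumption~C.2) requires a
preliminary slope error of order $o_p(\min\{N,T\}^{-1/4})$. Let $N\asymp T$,
with dimensions $d$ and $D$ on both sides and $p\ge d/2$. By
Theorems~\ref{thm:upper} and~\ref{thm:lower}, this order is attainable uniformly
over $\mathcal P$ if and only if $p(D-2d)>2d$.
\end{remark}

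\subsection{Low-rank regressors}

The proof of Theorem~\ref{thm:lower} uses one particular regressor. The next
result applies to every regressor of a given rank with bounded loadings and
factors.

\begin{proposition}[Lower bounds for a given regressor]\label{prop:lowrank}
Fix any $x_{it}=a_i'b_t$ with $a_i,b_t\in[0,1)^D$ and $D>2d_\alpha$. Let
$\theta$ be $\theta_\alpha$ evaluated at $D_\alpha=D$. For large $N,T$ there are
two processes with this regressor that satisfy Assumption~\ref{ass:y}, have
slopes $0$ and $\delta$, and are within total variation distance $0.1$, in each
of the following cases.
\begin{enumerate}[(i)]
\item $D$ is even, $d_\gamma=d_\alpha$ and $\delta=c\max\{N,T\}^{-\theta/2}$.
\item $D$ is even, $d_\gamma=d_\alpha$, the errors are i.i.d.\ $N(0,\sigma^2)$
and $\delta=c\,(NT\max\{N,T\})^{-\theta/4}$.
\item $d_\gamma\ge D$, the errors are i.i.d.\ $N(0,\sigma^2)$ and
$\delta=c\,T^{-\theta/2}/(\log T)^3$.
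\end{enumerate}
\end{proposition}

Consider $x_{it}=\alpha_i\gamma_t+\wt\alpha_i'\wt\gamma_t$ with independent
uniform effects, one common and three $x$-only on each side. Part (i) and
Theorem~\ref{thm:upper} show that the minimax rate for this regressor is
$\max\{N,T\}^{-p/(2p+2)}$ whenever $1/(2p)\le\kappa\le2p$. The Gaussian bound in
part (ii) is polynomially slower than $(NT)^{-1/2}$, but it does not match
Theorem~\ref{thm:upper}.

\section{Conclusion}

With smooth heterogeneity in the outcome, the value of an $x$-only block is
governed by its dimension. It guarantees identification once the regressor has
more than twice as many latent coordinates as the outcome, and the best uniform
rate is then \eqref{eq:rate}. Uniform $\sqrt{NT}$ inference from this variation
alone must rest on further restrictions, such as a known small rank.

The lower bounds allow the effects in the two equations to be dependent. They
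do not cover the smaller model in which the $x$-only effects are known to be
independent of the common ones. Under Gaussian errors we have not determined
the power of the logarithm in Theorem~\ref{thm:lower}(ii), or the exact
exponent for the regressors of Proposition~\ref{prop:lowrank}(ii). The
criterion \eqref{eq:Q} is non-convex, and we make no claim about the cost of
computing it.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Arias-Castro, E., D. Donoho, X. Huo and C. Tovey (2005). Connect the dots:
how many random points can a regular curve pass through? \emph{Advances in
Applied Probability} 37.
\item Armstrong, T., M. Weidner and A. Zeleneev (2022). Robust estimation and
inference in panels with interactive fixed effects. arXiv:2210.06639.
\item Bai, J. (2009). Panel data models with interactive fixed effects.
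\emph{Econometrica} 77.
\item Beyhum, J. and M. Mugnier (2025). Inference after discretizing
time-varying unobserved heterogeneity. Working paper.
\item Chen, K. and H. Freeman (2026). Linear regression with common unobserved
heterogeneity. arXiv:2610.25589.
\item Freeman, H. and D. Kristensen (2026a). Inference on linear regressions
with two-way unobserved heterogeneity. arXiv:2605.06491.
\item Freeman, H. and D. Kristensen (2026b). Identification and estimation in
panel data models with nonparametric two-way fixed effects. arXiv:2608.27155.
\item Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way
unobserved heterogeneity. \emph{Journal of Econometrics} 237.
\item Genovese, C., M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012).
Manifold estimation and singular deconvolution under Hausdorff loss.
\emph{Annals of Statistics} 40.
\item Hastie, T. and W. Stuetzle (1989). Principal curves. \emph{Journal of the
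American Statistical Association} 84.
\item Juodis, A. and M. Weidner (2026). Factor-augmented panel regressions and
variance-weighted treatment effects. arXiv:2604.18078.
\item Kim, J., A. Rinaldo and L. Wasserman (2019). Minimax rates for estimating
the dimension of a manifold. \emph{Journal of Computational Geometry} 10.
\item Moon, H. R. and M. Weidner (2015). Linear regression for panel with
unknown number of factors as interactive fixed effects. \emph{Econometrica} 83.
\item Pagh, R. and F. Rodler (2004). Cuckoo hashing. \emph{Journal of
Algorithms} 51.
\item Schoenberg, I. J. (1946). Contributions to the problem of approximation of
equidistant data by analytic functions. \emph{Quarterly of Applied Mathematics} 4.
\item van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\item Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via
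denoised method of moments. \emph{Annals of Statistics} 48.
\item Yomdin, Y. (1987). Volume growth and entropy. \emph{Israel Journal of
Mathematics} 57.
\item Yomdin, Y. and G. Comte (2004). \emph{Tame Geometry with Application in
Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming
strong factors? arXiv:1910.10382.
\end{list}}

\appendix
\titleformat{\section}[block]{\normalfont\Large\bfseries}
{\appendixname~\thesection:}{0.5em}{}
\numberwithin{lemma}{section}

\section{Proofs for the upper bounds}

We treat the unit side and write $d,D,\theta$ for
$d_\alpha,D_\alpha,\theta_\alpha$. Two published results are used.
\begin{enumerate}[(F1)]
\item For $0<\tau\le1$ the class $\mathcal M$ contains a $\tau$-net in the sup
norm with at most $\exp(C\tau^{-d/p})$ elements. This is the
Kolmogorov--Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem~2.7.1).
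\item A semialgebraic set of dimension at most $\ell$ inside a fixed Euclidean
ball is covered by $Cr^{-\ell}$ balls of radius $r$, for $0<r\le1$. The constant
depends on the ball and on the number and degrees of the defining polynomials,
but not on their coefficients (Yomdin and Comte, 2004, Corollary~5.7).
\end{enumerate}

\subsection{The projections keep the latent dimension}

Put $\mathbf h(a):=(h(a,b_t))_{t\le T}$ and $H(a):=\wh V'\mathbf h(a)/T$, so
that $\lambda_i=H(a_i)$.

\begin{lemma}[Local embedding]\label{lem:embed}
There are constants $R_*,c,C$ and a ball $\mathcal B$ about $a_*$, of fixed
radius at most $1/K$, such that for $R\ge R_*$, with probability approaching
one uniformly over $\mathcal P$,
\[
 c|a-\bar a|\le|H(a)-H(\bar a)|\le C|a-\bar a|
 \qquad\text{for all }a,\bar a\in\mathcal B .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project on the span of $\wh V$. Then
$|H(a)-H(\bar a)|=\norm{\Pi\{\mathbf h(a)-\mathbf h(\bar a)\}}_T$, and the upper
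bound follows because $h$ is Lipschitz.

Let $J$ be the $T\times D$ Jacobian of $\mathbf h$ at $a_*$. Its rows are
i.i.d.\ and bounded. By Chebyshev's inequality, with probability approaching
one, $\norm{Jv}_T\ge c_0|v|$ for all $v$, where $c_0=(2K)^{-1/2}$. For $a,\bar a$
within distance $r$ of $a_*$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 \norm{\mathbf h(a)-\mathbf h(\bar a)-J(a-\bar a)}_T\le Cr|a-\bar a| .
\end{equation}
Rounding the $a_i$ to a grid of at most $R$ points approximates $X$ by a matrix
of rank at most $R$, with entrywise error at most $CR^{-1/D}$. Principal
components do at least as well in mean square, so
\begin{equation}\label{eq:pca}
 |\mathcal N_1|^{-1}\sum_{i\in\mathcal N_1}
 \norm{(I-\Pi)\mathbf h(a_i)}_T^2\le CR^{-2/D}.
\end{equation}
The constants in \eqref{eq:taylor} and \eqref{eq:pca} depend only on $K$ and $D$.

Fix a small $r$, and consider the $D+1$ balls of radius $r^2$ about $a_*$ and
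$a_*+re_l$, $l\le D$, with $e_l$ the standard basis vectors. With probability
approaching one, each contains at least $cr^{2D}|\mathcal N_1|$ of the effects
in $\mathcal N_1$. If $R$ is large given $r$, then by \eqref{eq:pca} each
contains an effect $a^{(l)}$, $l=0,\dots,D$, with
$\norm{(I-\Pi)\mathbf h(a^{(l)})}_T\le r^2$. By \eqref{eq:taylor},
\[
 \norm{\mathbf h(a^{(l)})-\mathbf h(a^{(0)})-rJe_l}_T\le Cr^2,
\]
so $\norm{(I-\Pi)Je_l}_T\le Cr$. Choose $r$ so small that
$\norm{\Pi Jv}_T\ge c_0|v|/2$ for all $v$. This choice determines $R_*$. A second
use of \eqref{eq:taylor} gives the lower bound with $c=c_0/4$ on a small enough
ball $\mathcal B$.
\end{proof}

\subsection{Covering the difference of two surfaces}

\begin{lemma}[Local covering]\label{lem:cover}
Let $F:[0,1]^{2d}\to\R^R$ satisfy $\norm F_p\le2L$, and let
$0<\tau\le\delta\le1$. For each fixed $C_0$, the part of $\im F$ in any ball of
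radius $C_0\delta$ is covered by $C\delta^{-2d/p}(\delta/\tau)^{2d}$ balls of
radius $\tau$.
\end{lemma}

\begin{proof}
Divide the domain into at most $C\delta^{-2d/p}$ cubes of side
$1/\lceil\delta^{-1/p}\rceil$. Fix one cube, rescale it to $[0,1]^{2d}$, and
write $F=P+\varrho$, where $P$ is the Taylor polynomial of degree $\underline p$
at a corner. As $p\ge1$, both the sup norm and the Lipschitz constant of
$\varrho$ are at most $C\delta$ in the rescaled variable.

Let $z$ be the centre of the ball. If $F(u)$ lies in the ball, then
$|P(u)-z|\le C_1\delta$ for a constant $C_1$. The set
\[
 \mathcal A:=\{(u,w)\in[0,1]^{2d}\times\R^R:\ \delta w=P(u)-z,\ |w|\le C_1\}
\]
lies in a fixed ball and has dimension at most $2d$. It is defined by a bounded
number of polynomials of bounded degree. By (F2) it is covered by
$C(\delta/\tau)^{2d}$ balls of radius $c\tau/\delta$. The map
$(u,w)\mapsto z+\delta w+\varrho(u)$ is $C\delta$-Lipschitz and equals $F(u)$ on
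$\mathcal A$. For small $c$ it sends the part of $\mathcal A$ in each covering
ball to a set of diameter at most $\tau$. Summing over the cubes proves the
lemma.
\end{proof}

\subsection{The floor and the rates}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The class $\mathcal M$ is closed under multiplication by numbers in $[-1,1]$.
Hence $\Phi$ is even, and $\Phi(\delta)\le(\delta/\bar\delta)\Phi(\bar\delta)$
for $0<\delta\le\bar\delta$. It suffices to bound $\Phi$ at
$\delta=C_2\tau^\theta$, with $C_2\ge1$ chosen below. For large samples
$\tau\le\delta\le1$. Condition on $(b_t)$ and $(a_i)_{i\in\mathcal N_1}$, on the
event of Lemma~\ref{lem:embed}. Then $H$ is fixed and the $a_i$,
$i\in\mathcal N_2$, are i.i.d.

Step 1 (one pair of surfaces). Fix $m,\bar m\in\mathcal M$ and put
$F(u,\bar u)=m(u)-\bar m(\bar u)$. Call $a\in\mathcal B$ \emph{close} if
$\dist(\delta H(a),\im F)\le3\tau$, and \emph{far} otherwise. For a close $a$,
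the nearest point of $\im F$ lies within $C\delta$ of $\delta H(a_*)$. So
$\delta H(a)$ lies in one of the balls of Lemma~\ref{lem:cover}, enlarged to
radius $4\tau$. By Lemma~\ref{lem:embed} the preimage in $\mathcal B$ of each
enlarged ball has diameter at most $C\tau/\delta$. The close points therefore
have volume at most
\[
 C\delta^{-2d/p}(\tau/\delta)^{D-2d}
 =C\big(\tau\delta^{-1/\theta}\big)^{D-2d}
 =C\,C_2^{-(D-2d)/\theta},
\]
with $C$ independent of $C_2$. Choose $C_2$ so that this is at most half the
volume of $\mathcal B$. By the density bound, each $a_i$ is a far point of
$\mathcal B$ with probability at least a constant $\pi_0>0$. By Chernoff's
inequality at least $\pi_0n/2$ units are far, except with probability
$e^{-\pi_0n/8}$.

Step 2 (all pairs). Take the $\tau$-net of (F1). If $\tau\ge CN^{-p/d}$ with $C$
large, it has at most $e^{\pi_0n/16}$ pairs of elements. The conclusion of
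Step 1 holds for all these pairs, except with probability $e^{-\pi_0n/16}$.
Replacing an arbitrary pair by its nearest net elements changes each distance
by at most $2\tau$. Every pair in $\mathcal M$ thus leaves at least $\pi_0n/2$
units at distance more than $\tau$, and
$\Phi(\delta)\ge(\pi_0/2)^{1/2}\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With $\wh V_t$ the $t$th row of $\wh V$, we have
$z_i-\beta_0\lambda_i=m_0(\alpha_i)+\xi_i$, where
\[
 m_0(\alpha):=\frac1T\sum_tg(\alpha,\gamma_t)\wh V_t,\qquad
 \xi_i:=\wh V'E_i/T .
\]
Each column of $\wh V$ has mean absolute value at most one, so
$m_0\in\mathcal M$. Since $\wh V$ is $\mathcal C$-measurable,
$\E|\xi_i|^2\le R\sigma^2/T$. Hence $\E\,Q_\alpha(\beta_0)^2\le R\sigma^2/T$. By
Markov's inequality, $Q_\alpha(\beta_0)\le t_\nu:=\{2R\sigma^2/(\nu T)\}^{1/2}$
with probability at least $1-\nu/2$. The same argument on the time side gives (i).

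Suppose $\theta>0$. Apply Proposition~\ref{prop:floor} with
$\tau=C(t_\nu+N^{-p/d})$, where $C$ is so large that $c\tau>2t_\nu$. By
\eqref{eq:basic}, with probability approaching one, any two slopes with
$Q_\alpha\le t_\nu$ differ by at most $C\tau_\alpha^\theta$. This and its
time-side analogue give (iii). They also give (ii), because
$Q_\alpha(\wh\beta_\alpha)\le Q_\alpha(\beta_0)$ and $\nu$ is arbitrary.
\end{proof}

\section{Proofs for the lower bounds}

\subsection{Folding and moment matching}

In each dimension fix a smooth cutoff $\chi$ that equals one on the unit cube
and vanishes outside the concentric cube of side two.

\begin{lemma}[Folding]\label{lem:fold}
Give each unit a label $j_i\le S_\alpha$ and a position
$s_i\in[0,1]^{d_\alpha}$, and each period a label $l_t\le S_\gamma$ and a
position $\bar s_t\in[0,1]^{d_\gamma}$. Suppose
$G_{it}=\delta f_{j_il_t}(s_i,\bar s_t)$, where $\delta>0$ and every $f_{jl}$
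has H\"older norm at most $C$ on $[-1,2]^{d_\alpha+d_\gamma}$. Then
$G_{it}=g(\alpha_i,\gamma_t)$, with $\alpha_i$ a function of $(j_i,s_i)$,
$\gamma_t$ a function of $(l_t,\bar s_t)$, and
\[
 \norm g_p\le C\delta\max\big\{S_\alpha^{p/d_\alpha},S_\gamma^{p/d_\gamma}\big\}.
\]
\end{lemma}

\begin{proof}
Divide $[0,1]^{d_\alpha}$ into cells of side
$1/\lceil S_\alpha^{1/d_\alpha}\rceil$. Let $\iota_j$ shrink and translate
$[-1,2]^{d_\alpha}$ onto the $j$th cell, and define $\bar\iota_l$ likewise on the
time side. Put $\alpha_i=\iota_{j_i}(s_i)$,
$\gamma_t=\bar\iota_{l_t}(\bar s_t)$ and
\[
 g(\iota_j(s),\bar\iota_l(\bar s)):=\delta\chi(s)\chi(\bar s)f_{jl}(s,\bar s),
\]
with $g=0$ on unused cells. By the chain rule each piece, extended by zero,
obeys the stated bound. The pieces have disjoint supports, so adding them at
most doubles the H\"older constant.
\end{proof}

Let $B_M$ be the density of a sum of $M\ge2$ independent uniform variables on
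$[0,1]$.

\begin{lemma}[Shifted lattices]\label{lem:spline}
For $\rho\in[0,1)$, the formula $\Pr(Z_\rho=j)=B_M(j+\rho)$ defines a law on
$\{0,\dots,M-1\}$. Let $W\sim N(0,\sigma^2I)$ be independent of these variables,
and let $v$ be a vector with $M|v|\le\sigma$. Then the laws of $Z_0v+W$ and
$(Z_\rho+\rho)v+W$ are within total variation distance $(M!)^{-1/2}$.
\end{lemma}

\begin{proof}
For an integer $0\le r<M$ the function
$\rho\mapsto\sum_{j\in\mathbb Z}(j+\rho)^rB_M(j+\rho)$ is continuous and
periodic. Its $l$th Fourier coefficient is a multiple of the $r$th derivative at
$2\pi l$ of $\{(1-e^{-\mathrm i\omega})/(\mathrm i\omega)\}^M$, the Fourier
transform of $B_M$. This derivative vanishes for $l\ne0$, so the function equals
the constant $\int x^rB_M(x)\,dx$. The case $r=0$ gives the first claim. The
other cases show that $Z_0$ and $Z_\rho+\rho$ share their first $M-1$ moments.

Projecting on $v$ and dividing by $\sigma$ reduces the second claim to two
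mixtures of $N(\mu,1)$ with $\mu\in[0,1]$. Their mixing moments $\mu_r$ and
$\bar\mu_r$ agree for $r<M$. Expand both densities relative to $N(0,1)$ in
Hermite polynomials. By Cauchy--Schwarz the total variation distance is at most
\[
 \frac12\Big\{\sum_{r\ge M}\frac{(\mu_r-\bar\mu_r)^2}{r!}\Big\}^{1/2}
 \le(M!)^{-1/2}.
\]
\end{proof}

\subsection{Writing a cube as a difference of two surfaces}

We again drop the subscript $\alpha$. Say that vectors $u_1,\dots,u_N\in\R^D$
\emph{lie on $S$ sheets} if $u_i=f_{j_i}(s_i)$, with $j_i\le S$,
$s_i\in[0,1]^d$ and $\norm{f_j}_p\le C$ on $[-1,2]^d$. Given $a_i\in[0,1)^D$, we
seek two such families $u_i^0$ and $u_i^1$ whose difference is $a_i$, exactly or
nearly.

If $D\le2d$, split $a_i=(s_i^0,s_i^1)$ into parts of length at most $d$. Then
\begin{equation}\label{eq:trivial}
 u_i^0:=(s_i^0,0),\qquad u_i^1:=-(0,s_i^1)
\end{equation}
lie on one sheet each, and $u_i^0-u_i^1=a_i$.

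Now let $k:=D-2d>0$ and $\zeta:=2+pk/d$, so that
$\theta=pk/(d\zeta)=1-2/\zeta$. For an integer $q\ge1$ write
\begin{equation}\label{eq:digits}
 a_i=\Big(s_i^0,\ s_i^1,\ \frac{j_i^0}{q}+\frac{j_i^1+\rho_i}{q^2}\Big),
\end{equation}
with $s_i^0,s_i^1\in[0,1)^d$, $j_i^0,j_i^1\in\{0,\dots,q-1\}^k$ and
$\rho_i\in[0,1)^k$. One surface will carry $(s_i^0,j_i^0)$ and the other
$(s_i^1,j_i^1)$. There are two ways to dispose of the remainder $\rho_i/q^2$.

\paragraph{Construction A (hiding the remainder in the errors).}
Let $M=2$ or $M=\lceil\log T\rceil$, and put
$q=\lceil(M^3\sqrt T)^{1/\zeta}/M\rceil$. For
$Z_i^0,Z_i^1\in\{0,\dots,M-1\}^k$ define
\[
 u_i^0:=\Big(s_i^0,\ 0,\ \frac{j_i^0}q+\frac{Z_i^0}{q^2}\Big),\qquad
 u_i^1:=\Big(0,\ -s_i^1,\ \frac{Z_i^1-j_i^1}{q^2}\Big).
\]
Then
\begin{equation}\label{eq:A}
 a_i+u_i^1=\Big(s_i^0,\ 0,\ \frac{j_i^0}q+\frac{Z_i^1+\rho_i}{q^2}\Big),
\end{equation}
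which is $u_i^0$ with $Z_i^1+\rho_i$ in place of $Z_i^0$. For large $T$ we have
$M\le q$. Each family then lies on $S=(qM)^k$ affine sheets, and the choice of
$q$ gives
\begin{equation}\label{eq:Abounds}
 S^{p/d}\le C(M^3\sqrt T)^\theta,\qquad
 q^{-2}M\sqrt T\le(M^3\sqrt T)^\theta .
\end{equation}

\paragraph{Construction B (fitting the remainder exactly).}
When there are few units, the surfaces can be bent to absorb every remainder.

\begin{lemma}[Exact fit]\label{lem:fit}
Let the $a_i$ be i.i.d.\ uniform on $[0,1)^D$. With probability at least
$98/99$ there are families $u_i^0,u_i^1$ with $u_i^0-u_i^1=a_i$ for all $i$, each
lying on $S$ sheets with $S^{p/d}\le CN^{\theta p/d}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:digits} with $q=\lceil N^{p/(d\zeta)}\rceil$. Divide $[0,1)^d$
into cells of side $1/n_1$, where $n_1=\lceil(10N/q^k)^{1/d}\rceil$.

Step 1 (a private cell for each unit). Regard unit $i$ as an edge of a bipartite
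multigraph. Its left vertex is $j_i^0$ together with the cell of $s_i^0$, and
its right vertex is $j_i^1$ together with the cell of $s_i^1$. All these
vertices are independent and uniform over $n_0=q^kn_1^d\ge10N$ values. A cycle
of length $2l$, $l\ge1$, is a list of $2l$ distinct units satisfying $l$ left
and $l$ right coincidences. These are independent, each with probability
$1/n_0$. So a cycle exists with probability at most
$\sum_{l\ge1}(N/n_0)^{2l}\le1/99$. Otherwise the graph is a forest. Root each
tree, and let each unit \emph{own} its endpoint farther from the root. No vertex
has two owners.

Step 2 (bending the sheets). Colour the cells with $2^d$ colours according to
the parities of their coordinates. Let $\chi_{\mathcal Q}$ be $\chi$ rescaled to
equal one on the cell $\mathcal Q$. For cells of one colour, the supports of
these functions have disjoint interiors. For each $j^0$ take the plain sheet
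$s\mapsto(s,0,j^0/q)$ and, for each colour, the bent sheet
\[
 s\mapsto(s,0,j^0/q)+q^{-2}\sum_{\mathcal Q}\chi_{\mathcal Q}(s)\,
 (0,0,\rho_{i(j^0,\mathcal Q)}).
\]
The sum runs over the cells of that colour for which the left vertex
$(j^0,\mathcal Q)$ has an owner, denoted $i(j^0,\mathcal Q)$. On the right take
the plain sheets $s\mapsto-(0,s,j^1/q^2)$, and form bent sheets by subtracting
the corresponding sums.

A unit uses the bent sheet of its cell's colour on the side where it owns a
vertex, and the plain sheet on the other side. By \eqref{eq:digits},
$u_i^0-u_i^1=a_i$. Every sheet has H\"older norm at most
\[
 C(1+q^{-2}n_1^p)\le C(1+N^{p/d}q^{-\zeta})\le C .
\]
Each family uses $S=(2^d+1)q^k$ sheets, so $S^{p/d}\le CN^{\theta p/d}$.
\end{proof}

On the exceptional event of Lemma~\ref{lem:fit} we set $u_i^0=u_i^1=0$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Step 1 (the regressor). Let $a_i$ be uniform on a union of $D_\gamma$ disjoint
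closed congruent subcubes of $[0,1]^{D_\alpha}$. Let $\phi_i\in\R^{D_\gamma}$ be
the basis vector that indicates its subcube. Let $a_i^\circ$ be its rescaled
position in that subcube, which is uniform on $[0,1)^{D_\alpha}$. Define $b_t$,
$\psi_t\in\R^{D_\alpha}$ and $b_t^\circ$ symmetrically, and put
\[
 x_{it}:=a_i^{\circ\prime}\psi_t+\phi_i'b_t^\circ .
\]
As the subcubes are disjoint, this extends to a smooth function $h(a_i,b_t)$. At
the centre of a subcube, $\nabla_ah$ is a fixed positive multiple of $\psi_t$,
and $\E[\psi_t\psi_t']=I/D_\alpha$. The time side is symmetric, so
Assumption~\ref{ass:x} holds for large $K$.

Step 2 (the two signals). Take $M=2$ for (i) and $M=\lceil\log T\rceil$ for
(ii). Let $\delta=c_1r_{NT}/M^3$ for a small constant $c_1$. Build $u_i^0,u_i^1$
from the $a_i^\circ$ as follows. If $\theta_\alpha=0$, use \eqref{eq:trivial}.
Otherwise use Construction A if $\sqrt T\le N^{p/d_\alpha}$, and Construction B
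if not. In each case
$S_\alpha^{p/d_\alpha}\le CM^3\tau_\alpha^{-\theta_\alpha}$. Build
$v_t^0,v_t^1$ from the $b_t^\circ$ symmetrically, with the same $M$. For
$\omega\in\{0,1\}$, process $\omega$ has slope $\omega\delta$ and heterogeneity
\[
 G^\omega_{it}:=\delta\,(u_i^{\omega\prime}\psi_t+\phi_i'v_t^\omega).
\]
Include $\phi_i$ and $\psi_t$ in the labels, which multiplies the numbers of
sheets by constants. Lemma~\ref{lem:fold} gives $\norm g_p\le Cc_1\le L$ for
both processes. Their signals differ by
\begin{equation}\label{eq:diff}
 G^0_{it}-(\delta x_{it}+G^1_{it})
 =\delta(u_i^0-a_i^\circ-u_i^1)'\psi_t+\delta\phi_i'(v_t^0-b_t^\circ-v_t^1).
\end{equation}
Outside an event of probability at most $2/99$, only sides that use
Construction A contribute to \eqref{eq:diff}. If the unit side uses it, then
$\tau_\alpha\le2T^{-1/2}$, and \eqref{eq:Abounds} gives
\begin{equation}\label{eq:small}
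 \delta q^{-2}M\sqrt T\le2c_1 .
\end{equation}
The same holds on the time side with $N$ in place of $T$.

Step 3 (weakly dependent errors). In Construction A take $Z_i^1=0$. Given the
regressor effects, let the coordinates of the $Z_i^0$ be independent Bernoulli
variables with means $\rho_{il}$. Do the same, independently, on the time side.
Process $0$ has zero errors. The errors of process $1$ are the terms of
\eqref{eq:diff} from the sides that use Construction A.

In process $1$ the function $g$ and the outcome effects do not involve the
Bernoulli draws. Its errors are therefore conditionally centred, by
\eqref{eq:A}. The unit-side term is conditionally independent across units, and
each row has covariance of operator norm at most $\delta^2q^{-4}T\le c_1^2$, by
\eqref{eq:small}. The time-side term is conditionally independent of it and
obeys the same bound. So Assumption~\ref{ass:y}(ii) holds for small $c_1$. The
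two processes produce identical data with probability at least $97/99$.

Step 4 (Gaussian errors). Give both processes i.i.d.\ $N(0,\sigma^2)$ errors.
In Construction A draw all coordinates independently given the regressor
effects, with $Z^0_{il}\sim Z_0$ and $Z^1_{il}\sim Z_{\rho_{il}}$ as in
Lemma~\ref{lem:spline}. Do the same on the time side. Condition on the regressor
effects, outside the exceptional event of Step 2.

By \eqref{eq:A}, the two signals equal a common fixed matrix plus at most
$ND_\alpha+TD_\gamma$ independent terms. A unit-side term is $Z^0_{il}v$ in
process $0$ and $(Z^1_{il}+\rho_{il})v$ in process $1$. Here $v$ is a fixed
matrix supported on row $i$, with Frobenius norm at most
$\delta q^{-2}\sqrt T$. By \eqref{eq:small}, Lemma~\ref{lem:spline} applies when
$2c_1\le\sigma$. Time-side terms are symmetric. Exchange the terms one at a
time. Adding independent variables cannot increase total variation distance, so
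the laws of $(X,Y)$ are within
\[
 \frac2{99}+\frac{ND_\alpha+TD_\gamma}{\sqrt{M!}}=\frac2{99}+o(1),
\]
as $M!$ exceeds every power of $T$.

Step 5 (conclusion). In both cases the total variation distance is eventually at
most $0.1$. The events $|\wh\beta|<\delta/2$ and $|\wh\beta-\delta|<\delta/2$ are
disjoint. Under one of the processes the estimation error is therefore at least
$\delta/2$ with probability at least $0.45$. If
$\theta_\alpha=\theta_\gamma=0$, both sides use \eqref{eq:trivial}. Then
\eqref{eq:diff} vanishes identically, and we may take $\delta=c_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lowrank}}

\begin{proof}
Let $d=d_\alpha$, with $k$ and $\zeta$ as above. Put $\tau=\max\{N,T\}^{-1/2}$
for (i) and $\tau=(NT\max\{N,T\})^{-1/4}$ for (ii). Take
$q=\lceil\tau^{-1/\zeta}\rceil$ and $\delta=c_1\tau^\theta$, so that
\[
 \delta q^{pk/d}\le Cc_1,\qquad \delta q^{-2}\le c_1\tau .
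\]
Split $a_i=(a_i^0,a_i^1)$ and $b_t=(b_t^0,b_t^1)$ into halves of length $d+k/2$.
In each half keep the first $d$ coordinates. Round each other coordinate at
random to an adjacent multiple of $q^{-2}$, independently and without bias.
Denote the results by $\check a_i^\omega$ and $\check b_t^\omega$.

Process $\omega\in\{0,1\}$ has slope $\omega\delta$ and heterogeneity
$(-1)^\omega\delta\,\check a_i^{\omega\prime}\check b_t^\omega$. The rounded
coordinates take at most $(q^2+1)^{k/2}\le Cq^k$ values and serve as labels, so
Lemma~\ref{lem:fold} gives $\norm g_p\le L$ for small $c_1$. Put
\[
 \Delta^\omega_{it}:=\delta\,(\check a_i^{\omega\prime}\check b_t^\omega
 -a_i^{\omega\prime}b_t^\omega).
\]
The arrays $\Delta^0$ and $\Delta^1$ are independent and centred, with entries
bounded by $Cc_1\tau$. The two signals are
$\delta a_i^{0\prime}b_t^0+\Delta^0_{it}$ and
$\delta a_i^{0\prime}b_t^0-\Delta^1_{it}$.

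(i) Give process $0$ the errors $-\Delta^1$ and process $1$ the errors
$\Delta^0$. The data coincide, and in each process the errors are independent of
the outcome effects. Two entries of $\Delta^\omega$ are independent unless they
share a row or a column. The absolute row sums of its covariance matrix are thus
at most $Cc_1^2\tau^2(N+T)\le\sigma^2$, which gives Assumption~\ref{ass:y}(ii).

(ii) Fix $\omega$, and let $\bar\Delta$ be an independent copy of
$\Delta=\Delta^\omega$. For Gaussian $E$, the chi-square divergence of
$\pm\Delta+E$ from $E$ is $\E\exp(U/\sigma^2)-1$, where
$U=\sum_{i,t}\Delta_{it}\bar\Delta_{it}$. Given the time-side roundings, $U$ is a
sum over $i$ of independent terms bounded by $Cc_1^2\tau^2T$. Its conditional
mean is
\[
 \delta^2\sum_t\sum_i(a_i^{\omega\prime}w_t)(a_i^{\omega\prime}\bar w_t),
\]
where $w_t=\check b_t^\omega-b_t^\omega$ and $\bar w_t$ is its copy. This is a
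sum over $t$ of independent centred terms bounded by $Cc_1^2\tau^2N$. Two
applications of Hoeffding's lemma give
\[
 \E\exp(U/\sigma^2)\le\exp\{Cc_1^4\tau^4NT(N+T)\}\le\exp(Cc_1^4).
\]
For small $c_1$ each process is within total variation distance $0.05$ of the
Gaussian array with mean $\delta a_i^{0\prime}b_t^0$.

(iii) Apply Construction A to the $a_i$ with $M=\lceil\log T\rceil$ and
$\delta=c_1T^{-\theta/2}/M^3$, and put $G^\omega_{it}=\delta u_i^{\omega\prime}b_t$.
As $d_\gamma\ge D$, the vector $b_t$ can serve as the time-side position, with a
single label. Lemma~\ref{lem:fold} and \eqref{eq:Abounds} give
$\norm g_p\le L$ and \eqref{eq:small}. The coordinates of $b_t$ are bounded by
one, so Step 4 of the proof of Theorem~\ref{thm:lower} applies with $b_t$ in
place of $\psi_t$.
\end{proof}

\end{document}
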